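# When Fisher–Rao registration recovers the warpings but not the signal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fisher–Rao registration aligns functions to their Karcher mean under norm-preserving time warping. Additive noise is known to bias this mean. We ask whether the estimated warpings remain correct. Let the data be arbitrary warpings of i.i.d. random functions that satisfy convex concentration at scale τ. For Gaussian functions, τ² is the largest eigenvalue of the covariance. We prove that, at fixed energy and in large samples, the relative warpings are recovered with mean squared uniform error O(τ√log(1/τ)) on an intrinsic time scale. The total noise variance need not be small. This order is optimal, up to the logarithm, among dimension-free bounds. For scalar functions that are nondegenerate at every time, we obtain a counterpart for all local minimisers of a given radius. We then consider a scalar signal with i.i.d. noise of fixed variance, added on a fine grid before warping. If the scaling coefficients are equal, the relative warpings are consistent as the grid size and sample size grow at any rates. The signal estimate is inconsistent for every signal and every nonzero noise level, and for equal scalings we identify its limiting energy distribution.

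**Keywords:** registration; time warping; Karcher mean; additive noise; concentration of measure

**AMS Subject Classifications:** 62G05; 62G20

## 1. Introduction

Registration of functional data has two outputs: a template, and the time warpings that bring the observations into correspondence. The Fisher–Rao method computes both from the norm-preserving action $(q,\gamma)=(q\circ\gamma)\sqrt{\dot\gamma}$. It is consistent when the observations are warped multiples of one function (Kurtek, Srivastava, and Wu 2011; Srivastava et al. 2011).

Most results beyond this rank-one model are negative. Fréchet means in quotient spaces are in general biased by noise (Bigot and Charlier 2011; Miolane, Holmes, and Pennec 2017; Devilliers et al. 2017a,b). Chakraborty and Panaretos (2021) showed that identifiability can fail already at rank two. Wu (2026) regularises the warpings to resist noise, with a consistency theory for the noise-free case. To our knowledge, the warpings of the unregularised method have not been shown to be consistent under noise that does not vanish.

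Cleveland, Wu, and Srivastava (2016) proposed the model

$$q_i=(c_iq+e_i,\gamma_i),\qquad i=1,\dots,n, \tag{1}$$

where $e_i$ has independent values at distinct times. They asserted that noise leaves optimal warpings unchanged and that the aligned average estimates $q$ consistently. Such noise has no jointly measurable version. We therefore read it, as in their simulations, as independent noise on a grid of $m$ cells, with $m\to\infty$. Their Lemma A.1 then says that the noise is asymptotically orthogonal to each fixed function. Their Lemma A.3 uses this for all warpings at once, which is not justified: an optimal warping can follow the noise cell by cell.

We show that the assertion about the signal fails, and that the assertion about the warpings holds in a collective form. Our results are as follows.

1. For warped i.i.d. functions with convex concentration, the large-sample phase error is controlled by the concentration scale, and the total variance need not be small (Theorem 3.1). The exponent is sharp among dimension-free bounds, and the conclusion can fail for two functions (Theorem 4.4).
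2. For nondegenerate scalar functions with arbitrary laws, concentration forces local minimisers of sufficient radius to synchronise observations that share a law (Theorem 3.2).
3. In the grid version of model (1), the signal estimate is always inconsistent. The relative warpings are consistent when the $c_i$ are equal, and can be inconsistent otherwise (Theorems 4.1 and 4.2, and Section 2.3).

The proofs cut an alignment at one point and apply concentration to the two halves. This device comes from the theory of longest common subsequences (Alexander 1994), where Houdré and Matzinger (2016) proved that optimal alignments of two i.i.d. words stay near the diagonal. Our functions need not be stationary, and we cannot compute their optimal alignments. The new observation is that norm preservation supplies the required curvature without any such computation.

Section 2 sets up the estimator. Section 3 contains the general theory, and Section 4 its consequences and the counterexamples. Section 5 discusses limitations. Supporting lemmas are in the Appendix.

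## 2. Methods

### 2.1. Representation space and elastic product

Let $\mathbb L^2=L^2([0,1],\mathbb R^p)$. We call the case $p=1$ scalar, and then write $z^\pm$ for the positive and negative parts of $z$. Let $\bar\Gamma$ be the set of nondecreasing absolutely continuous maps of $[0,1]$ onto itself. Let $\Gamma$ be the group of those with $\dot\gamma>0$ a.e. Each $\gamma\in\bar\Gamma$ acts as a linear isometry, and $((z,\gamma),\gamma')=(z,\gamma\circ\gamma')$. Define

$$k(u,z)=\sup_{\gamma\in\Gamma}\langle u,(z,\gamma)\rangle .$$

The elastic distance is given by $d([u],[z])^2=\|u\|^2+\|z\|^2-2k(u,z)$.

We write $z_1\oplus\dots\oplus z_N$ for the function obtained by placing an isometrically compressed copy of $z_l$ on $[(l-1)/N,l/N]$. Numbers and vectors are identified with constant functions. The energy distribution of $z\ne0$ is $F_z(s)=\|z1_{[0,s]}\|^2/\|z\|^2$, and $F_0(s)=s$. Throughout, $u$ in a supremum ranges over unit vectors.

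The next facts are elementary. For closely related statements see Lahiri, Robinson, and Klassen (2015).

**Lemma 2.1.**

(i) *The function $k$ is symmetric and sublinear in each argument, and $0\le k(u,z)\le\|u\|\|z\|$. It is unchanged when either argument is warped by an element of $\bar\Gamma$.*

(ii) *If $(J_l)$ and $(I_l)$ are finite sequences of nonoverlapping intervals, each ordered from left to right, then $k(u,z)\ge\sum_l k(u1_{J_l},z1_{I_l})$.*

(iii) *In the scalar case, $k(u,\pm1)=\|u^\pm\|$. If $z$ equals $z_j$ on the $j$th interval $I_j$ of a finite partition, then*

$$k(u,z)=\max_{0=s_0\le\dots\le s_N=1}\sum_j\|z1_{I_j}\|\,\|u^{\operatorname{sgn}z_j}1_{[s_{j-1},s_j]}\|. \tag{2}$$

*In particular, $k(u,z)\ge\|u^+\|\|z^+\|$ for such $z$.*

*Proof.* Consider (ii) first. Given $\gamma_l\in\Gamma$, only the arc of its graph inside $J_l\times I_l$ contributes to the $l$th inner product. Trim these arcs slightly so that they lie in the open rectangles. Join them to each other, and to the corners of the unit square, by nearly horizontal and nearly vertical segments. By Cauchy–Schwarz, the segments contribute arbitrarily little. This proves (ii), and with no arcs it proves $k\ge0$.

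For $\gamma\in\bar\Gamma$, we have $(z,(1-\epsilon)\gamma+\epsilon\,\mathrm{id})\to(z,\gamma)$ as $\epsilon\to0$. This holds first for continuous $z$, and then for all $z$ by isometry. The rest of (i) follows from the definition.

For (iii), note that $\sqrt{\dot\gamma}$ ranges over all nonnegative unit functions as $\gamma$ ranges over $\bar\Gamma$. In (2), the upper bound is Cauchy–Schwarz and the lower bound is (ii). The last claim follows by taking $\|u^+1_{[s_{j-1},s_j]}\|$ proportional to $\|z^+1_{I_j}\|$. ∎

### 2.2. Estimation method

We observe

$$q_i=(Z_i,\gamma_i),\qquad i=1,\dots,n.$$

The $Z_i$ are independent with $E\|Z_i\|<\infty$. The $\gamma_i\in\Gamma$ are arbitrary and may depend on the $Z_i$. The Karcher mean minimises

$$V(\mu)=\frac1n\sum_i d([\mu],[q_i])^2=\|\mu\|^2-2\Phi_n(\mu)+\text{const},\qquad \Phi_n(\mu)=\frac1n\sum_i k(\mu,Z_i).$$

For warpings $\gamma_i^*\in\bar\Gamma$, put

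$$\alpha_i=\gamma_i\circ\gamma_i^*,\qquad \hat\mu=\frac1n\sum_i(q_i,\gamma_i^*)=\frac1n\sum_i(Z_i,\alpha_i).$$

The registration is correct exactly when the residual warpings $\alpha_i$ coincide. Minimising $V$ amounts to maximising $\|\hat\mu\|$, whose supremum is $\sup_u\Phi_n(u)$.

**Definition 1.** The warpings form an *η-alignment* if $\|\hat\mu\|\ge\sup_u\Phi_n(u)-\eta$. Together with a template $\mu$, they form an *$(r,\eta)$-local alignment* if

$$\frac1n\sum_i\|\mu-(q_i,\gamma_i^*)\|^2\le V(\mu)+\eta\quad\text{and}\quad V(\mu)\le V(\mu')+\eta\ \text{ whenever } d([\mu],[\mu'])\le r .$$

An exact solution of the estimation problem of Cleveland et al. (2016) is a 0-alignment, whichever representative of the mean orbit is chosen. Their signal estimate is $\hat q=\hat\mu/E(c_1)$.

### 2.3. Illustration

Positive scalar functions can be matched exactly up to scale (Cleveland et al. 2016, Lemma 2.1). For them, a 0-alignment satisfies $\|\hat\mu\|=n^{-1}\sum\|Z_i\|$ and $F_{Z_i}\circ\alpha_i=F_{\hat\mu}$.

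Suppose that $Z_i=c_iq+e_i>0$, with centred grid noise of variance $\sigma^2$. As the grid is refined, $F_{Z_i}$ converges to $H_{c_i}$, where $H_c$ is the distribution function with density proportional to $c^2q^2+\sigma^2$.

If $c_i\equiv1$, the registration is asymptotically correct, although $\|\hat\mu\|^2\to\|q\|^2+\sigma^2$. If $c_i\ne c_j$ and $q$ is not constant, then $H_{c_i}\ne H_{c_j}$ and these two observations are misregistered. When the functions change sign, there is no such explicit solution.

## 3. Consistency theory on the warping functions

We say that $Z$ satisfies **(C$_\tau$)** if, for every convex 1-Lipschitz $f:\mathbb L^2\to\mathbb R$ and every real $\lambda$,

$$E\exp\{\lambda(f(Z)-Ef(Z))\}\le\exp(\lambda^2\tau^2/2).$$

A Gaussian function satisfies (C$_\tau$) with $\tau^2$ equal to its largest covariance eigenvalue (Ledoux 2001). Bounded independent noise on $m$ cells satisfies it with $\tau=O(m^{-1/2})$ (Lemma A.1).

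For $s,t\in[0,1]$, let

$$h_{s,t}(u,z)=k(u1_{[0,s]},z1_{[0,t]})+k(u1_{[s,1]},z1_{[t,1]}).$$

For unit $u$, this is convex and 1-Lipschitz in $z$. We have $h_{1,1}=k$, and for all $\alpha\in\bar\Gamma$ and all $s$,

$$\langle u,(z,\alpha)\rangle\le h_{s,\alpha(s)}(u,z). \tag{3}$$

All randomness will enter through

$$D_i(u,z)=\sup_{s,t}|h_{s,t}(u,z)-Eh_{s,t}(u,Z_i)|,\qquad S=\sup_u\frac1n\sum_iD_i(u,Z_i).$$

Expectations such as $Ek(\mu,Z_i)$ are always taken with the other arguments held fixed.

### 3.1. Alignment to the Karcher mean

Let the $Z_i$ be copies of $Z$, with $E\|Z\|>0$. For an interval $I$, define

$$K(I)=\sup_uEk(u,Z1_I),\qquad K=K([0,1]),\qquad A(t)=K([0,t])^2/K^2 .$$

Here $K$ is the norm of the population Karcher mean when that mean exists (Devilliers et al. 2017b). Constant templates show that $K>0$.

Apply Lemma 2.1(ii) to templates $a_1u_1\oplus a_2u_2$ with $a_1^2+a_2^2=1$. For adjacent intervals this gives

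$$K(I\cup I')^2\ge K(I)^2+K(I')^2. \tag{4}$$

Thus $A$ is a continuous distribution function. It is the intrinsic time scale of $Z$.

In the scalar case, suppose that $E|Z(t)|\ge b>0$ for a.e. $t$. The templates $\pm1$ give $2K(I)\ge E\|Z1_I\|\ge b|I|^{1/2}$. By (4),

$$A^{-1}\text{ is Lipschitz with constant }4K^2/b^2. \tag{5}$$

**Theorem 3.1.** *Let the $Z_i$ be i.i.d. as above. Every η-alignment satisfies*

$$\mathcal E_n:=\frac1n\sum_i\|A\circ\alpha_i-F_{\hat\mu}\|_\infty^2\le\frac{4S+2\eta}{K},\qquad \big|\|\hat\mu\|-K\big|\le S+\eta. \tag{6}$$

*Suppose also that (C$_\tau$) holds, $E\|Z\|^2\le R^2$ and $0<\tau\le R$. Put $\rho=\tau\sqrt{\log(2R/\tau)}$. The following hold with a universal constant $C$.*

(a) *In every dimension $p$, if $\eta\to0$, then $\limsup_{n\to\infty}E\mathcal E_n\le C\rho/K$.*

(b) *If $Z$ is scalar and constant on each of $m$ equal cells, then for all $n$,*

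$$E\mathcal E_n\le\frac CK\left\{\rho+(R\tau)^{1/2}(m/n)^{1/4}+\eta\right\}.$$

*Proof.* Since $|\Phi_n(u)-Ek(u,Z)|\le S$ for unit $u$, the second inequality in (6) holds. If $\hat\mu=0$, it implies the first.

Otherwise, let $u=\hat\mu/\|\hat\mu\|$. Fix $i$ and $s$, and put $t=\alpha_i(s)$, $x=F_u(s)$ and $y=A(t)$. By (4), $K([t,1])\le K\sqrt{1-y}$. Hence

$$Eh_{s,t}(u,Z)\le K\left\{\sqrt{xy}+\sqrt{(1-x)(1-y)}\right\}.$$

Write $x=\sin^2\theta$ and $y=\sin^2\theta'$ with $\theta,\theta'\in[0,\pi/2]$. The expression in braces is $\cos(\theta-\theta')$, and $|x-y|\le|\sin(\theta-\theta')|$. So it is at most $1-(x-y)^2/2$. Using (3) and optimising over $s$, we obtain

$$\langle u,(Z_i,\alpha_i)\rangle\le K-\frac K2\|A\circ\alpha_i-F_u\|_\infty^2+D_i(u,Z_i).$$

Averaging over $i$ gives

$$K-S-\eta\le\|\hat\mu\|\le K-K\mathcal E_n/2+S,$$

which proves (6). Parts (a) and (b) follow from Lemma A.2. ∎

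Consider a scalar signal that is constant on the cells, with i.i.d. $N(0,\sigma^2)$ noise, so that $\tau=\sigma/\sqrt m$. Put $\alpha_0=A^{-1}\circ F_{\hat\mu}$. By (5) and part (b),

$$E\,\frac1n\sum_i\|\alpha_i-\alpha_0\|_\infty^2\le C(\|q\|,\sigma)\left\{\sqrt{\log(2m)/m}+n^{-1/4}+\eta\right\}.$$

### 3.2. Alignment to a local minimiser

Iterative methods need not find a global minimum. The next theorem covers local minima and allows the $Z_i$ to have different laws.

Given a template $\mu$, let $t_i(s)$ be the smallest maximiser of $t\mapsto Eh_{s,t}(\mu,Z_i)$. It depends only on $\mu$, $s$ and the law of $Z_i$. It does not change when $Z_i$ is multiplied by a positive constant.

**Theorem 3.2.** *Let the $Z_i$ be independent and scalar, with $E|Z_i(t)|\ge b>0$ for a.e. $t$. Let $\eta\le r^2$, where $r>0$, and put $B=r+n^{-1}\sum\|q_i\|$. Every $(r,\eta)$-local alignment satisfies*

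$$\sup_s\frac1n\sum_i|\alpha_i(s)-t_i(s)|^{1/2}\le\frac3b\left\{r+\frac{B^2(6BS+2\eta)}{r^3}\right\}.$$

The radius can always be decreased. Suppose that $B$ and $b$ are of order one, $\eta\lesssim S$, and the radius is at least of order $S^{1/4}$. Then the typical displacement is $O(S^{1/2})$, as in Theorem 3.1.

*Proof.* We have $\|\mu\|\le B$, since otherwise shortening $\mu$ by $r$ would reduce $V$ by more than $r^2$. Fix $s$, and set

$$L_i(t)=Ek(\mu1_{[0,s]},Z_i1_{[0,t]}),\qquad U_i(t)=Ek(\mu1_{[s,1]},Z_i1_{[t,1]}).$$

Let $x_i\le y_i$ be the numbers $\alpha_i(s)$ and $t_i(s)$ in increasing order. Write $L_x=n^{-1}\sum L_i(x_i)$, and define $L_y,U_x,U_y$ likewise. By (3) and the choice of $t_i(s)$, both $L_x+U_x$ and $L_y+U_y$ are at least

$$\frac1n\sum_i\langle\mu,(Z_i,\alpha_i)\rangle-BS\ge\Phi_n(\mu)-\eta/2-BS .$$

Let $G(\mu')=2n^{-1}\sum Ek(\mu',Z_i)-\|\mu'\|^2$. If $d([\mu],[\mu'])\le r$, then $\|\mu'\|\le2B$, so $G(\mu')$ is within $4BS$ of $2\Phi_n(\mu')-\|\mu'\|^2$. With $\epsilon=6BS+2\eta$, local minimality gives

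$$G(\mu')\le2\min\{L_x+U_x,\ L_y+U_y\}-\|\mu\|^2+\epsilon. \tag{7}$$

We test (7) with two changes of the template.

First, rescale its left part. Take $\mu'=\mu\pm\theta\mu1_{[0,s]}$ with $\theta=r^2/B^2$, and let $P=\|\mu1_{[0,s]}\|^2$. Apply Lemma 2.1(ii), cutting at $y_i$ for the plus sign and at $x_i$ for the minus sign. Then (7) gives

$$2\theta(L_y-P)\le\epsilon+\theta^2B^2,\qquad 2\theta(P-L_x)\le\epsilon+\theta^2B^2 .$$

Therefore $L_y-L_x\le\epsilon B^2/r^2+r^2$.

Second, insert a new piece. Take $\mu'=\mu1_{[0,s]}\oplus(\pm r)\oplus\mu1_{[s,1]}$. It is within elastic distance $r$ of $\mu$, because replacing $\pm r$ by $0$ gives a warping of $\mu$ by an element of $\bar\Gamma$. Match the new piece to $[x_i,y_i]$, and put $J^\pm=n^{-1}\sum E\|Z_i^\pm1_{[x_i,y_i]}\|$. Then

$$G(\mu')\ge2L_x+2rJ^\pm+2U_y-\|\mu\|^2-r^2 .$$

By (7),

$$2rJ^\pm\le r^2+\epsilon+2(L_y-L_x)\le3r^2+3\epsilon B^2/r^2 .$$

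Finally, $J^++J^-\ge b\,n^{-1}\sum(y_i-x_i)^{1/2}$. ∎

## 4. Alignment results under additive noise

### 4.1. The norm-preserving model

Consider model (1) with any scalar $q\in\mathbb L^2$. Let $e_i=\xi_{ij}$ on the $j$th of $m$ equal cells. The $\xi_{ij}$ are i.i.d. copies of a centred variable $\xi$ with variance $\sigma^2\in(0,\infty)$. The $c_i$ are i.i.d., positive, integrable and independent of the noise.

In Sections 4.1 and 4.2, limits are taken in probability as $\min(m,n)\to\infty$ and $\eta\to0$.

Conditionally on the $c_i$, the functions $Z_i=c_iq+e_i$ are independent, and $S\to0$ by Lemma A.3. Moreover, $E|a+\xi|\ge E|\xi|/2$ for every real $a$, since the left side is at least $|a|$ and at least $E|\xi|-|a|$. Put

$$\phi_\pm(a)=\|(a+\xi)^\pm\|_{L^2(\Omega)},\qquad \phi=\max(\phi_+,\phi_-).$$

These functions are 1-Lipschitz. For $a\ge0$, the function $(x^+)^2$ lies above its tangent at $a$, and strictly so at $x=a+\xi$ with positive probability. Hence $\phi_+(a)>a$, and likewise $\phi_-(-a)>a$.

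**Theorem 4.1.** *In this model the following hold.*

(a) *There is $\delta>0$ such that η-alignments satisfy $P\{d([\hat q],[q])\ge\delta\}\to1$.*

(b) *Fix $r>0$. For $(r,\eta)$-local alignments there is a function $T$, depending on the data only through the template, such that*

$$\sup_s\frac1n\sum_i|\alpha_i(s)-T(c_i,s)|\to0 .$$

*Proof.* For step functions $u$ and $g$, Lemma 2.1 and the law of large numbers give

$$\liminf_mEk(u,g+e_1)\ge\int_0^1\{u^+\phi_+(g)+u^-\phi_-(g)\}.$$

By continuity this extends to all $u,g\in\mathbb L^2$. Take $g=cq$ and $u=q/\|q\|$, or $u=1$ if $q=0$. The right side then exceeds $c\|q\|$ for every $c>0$.

We have $\|\hat\mu\|\ge\Phi_n(u)-\eta$, and the variables $k(u,Z_i)$ are uniformly integrable. Fatou's lemma and the weak law of large numbers show that $\|\hat q\|\ge\|q\|+\delta$ with probability tending to one. This proves (a).

For (b), apply Theorem 3.2 with an arbitrarily small fixed radius. ∎

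Thus an observation's own noise eventually has no effect on its warping, except through the common template. Its scaling coefficient can have an effect, as Section 2.3 shows.

For equal scalings we can describe the limit. Let $K_m(a)$ be the value of $K$ for $Z=a+e_1$. A block $I$ of $j$ cells has $K(I)^2=jK_j(a)^2/m$. By (4), the sequence $mK_m(a)^2$ is superadditive, so Fekete's lemma gives a limit

$$\kappa(a)=\lim_mK_m(a).$$

The function $\kappa$ is 1-Lipschitz. The templates $\pm1$ and Cauchy–Schwarz give

$$|a|<\phi(a)\le\kappa(a)\le(a^2+\sigma^2)^{1/2}.$$

If $\xi$ is symmetric, then $\kappa(a)^2\ge a^2+\sigma^2/2$. This follows from $((a+x)^+)^2+((a-x)^+)^2\ge2a^2+x^2$ for $a\ge0$.

**Theorem 4.2.** *Let $c_i\equiv1$. Let $A_\infty$ be the distribution function with density proportional to $\kappa(q(t))^2$, and put $\alpha_0=A_\infty^{-1}\circ F_{\hat\mu}$. Then η-alignments have the following properties.*

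(a) *The registration is consistent: $n^{-1}\sum_i\|\alpha_i-\alpha_0\|_\infty^2\to0$.*

(b) *Uniformly in $s$,*

$$\int_0^s\hat\mu^2-\int_0^{\alpha_0(s)}\kappa(q(t))^2\,dt\to0 .$$

(c) *Suppose that $\xi$ is unbounded above and below, and let $I$ be a closed interval of positive length. There is $\epsilon>0$ such that, with probability tending to one, $\alpha_0^{-1}(I)$ cannot be split into $\epsilon m$ or fewer intervals on each of which $\hat\mu$ is nonnegative or nonpositive.*

For symmetric noise, at least half of the noise energy therefore remains in the template, however many observations are averaged. For Gaussian noise, the template changes sign at least of order $m$ times on every interval, however small $\sigma$ is.

*Proof.* We first show that, for every $t$,

$$K([0,t])^2\to\int_0^t\kappa(q)^2. \tag{8}$$

The square roots of both sides are 1-Lipschitz in $q$, so we may assume that $q$ is a step function. On an interval $I$ where $q=a$, we have $K(I)^2\to|I|\kappa(a)^2$. The lower bound in (8) then follows from (4).

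For the upper bound, let $I$ and $I'$ be adjacent. Given a warping, apply (3) at a point that it maps to their common endpoint. This gives

$$K(I\cup I')\le\{K(I)^2+K(I')^2\}^{1/2}+\sup_uED(u,Z1_{I\cup I'}),$$

where $D$ is defined from the law of $Z1_{I\cup I'}$. The last term tends to zero by Lemma A.3. Induction over the steps proves (8).

By monotonicity, $A\to A_\infty$ uniformly. Also $A_\infty^{-1}$ is Lipschitz, because $\kappa$ is bounded away from zero. Parts (a) and (b) now follow from (6).

For (c), let $J=\alpha_0^{-1}(I)$. By (b) and Lemma A.4,

$$\|\hat\mu1_J\|\to\|\kappa(q)1_I\|>\|\phi(q)1_I\|. \tag{9}$$

Define $Q(z)^2=\sup\sum_l\max_\pm\|z^\pm1_{I_l}\|^2$, where the supremum is over at most $\epsilon m$ nonoverlapping intervals. The function $Q$ is 1-Lipschitz.

Suppose that $J$ has a splitting as in (c). Apply Cauchy–Schwarz on its pieces with $u=\hat\mu1_J/\|\hat\mu1_J\|$. This gives

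$$\|\hat\mu1_J\|\le\frac1n\sum_iQ(Z_i1_{\alpha_i(J)})\le EQ(Z1_I)+o_P(1).$$

The second step uses (a), the law of large numbers, and the bound $\|Z_i1_H\|\le M|H|^{1/2}+\|Z_i1_{\{|Z_i|>M\}}\|$ for arbitrary sets $H$.

It remains to show that $\lim_{\epsilon\to0}\limsup_mEQ(Z1_I)\le\|\phi(q)1_I\|$, which contradicts (9) for small $\epsilon$. By Lipschitz continuity, we may assume that $q$ is a step function and $|Z|\le M$. Group the cells into blocks of $\ell$. The blocks containing an endpoint of some $I_l$ carry energy at most $2\epsilon\ell M^2$. Hence

$$EQ(Z1_I)^2\le\sum_{\text{blocks }H}E\max_\pm\|Z^\pm1_{H\cap I}\|^2+2\epsilon\ell M^2 .$$

Let $m\to\infty$, then $\epsilon\to0$, then $\ell\to\infty$. By the law of large numbers, the right side tends to $\int_I\phi(q)^2$. ∎

### 4.2. The unconstrained method

Cleveland et al. (2016) observed that the usual method, which first takes square-root velocities, fails on noisy data. Theorem 3.1 identifies how it fails.

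Let $\psi(x)=\operatorname{sgn}(x)|x|^{1/2}$. Let $f_i$ interpolate $g_i(j/m)+\sigma_m\varepsilon_{ij}$ linearly, where the $g_i$ have total variation at most a constant $v$. The $\varepsilon_{ij}$ are i.i.d. with a fixed nondegenerate integrable law.

**Corollary 4.3.** *If $m\sigma_m\to\infty$, then η-alignments of the functions $\psi(\dot f_i)/\sqrt{m\sigma_m}$ satisfy*

$$\frac1{n^2}\sum_{i,i'}\|\gamma_i^*-\gamma_{i'}^*\|_\infty\to0 .$$

So all observations receive asymptotically the same warping, whatever the $g_i$ are.

*Proof.* Let $Z_i=\psi(\varepsilon_{ij}-\varepsilon_{i,j-1})$ on cell $j$. Since $|\psi(x)-\psi(y)|^2\le2|x-y|$, the $i$th function is within $\{2v/(m\sigma_m)\}^{1/2}$ of $Z_i$. The $\gamma_i^*$ thus form an $o(1)$-alignment of the i.i.d. functions $Z_i$. Apply (5), (6) and Lemma A.3. ∎

### 4.3. Sharpness

**Theorem 4.4.** *There are constants $c,C>0$ with the following properties. In both parts, the dimension grows with $m$, $\|Z\|\le\sqrt5$, $K\ge c$, and (C$_\tau$) holds with $\tau=Cm^{-1/2}$.*

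(a) *For every large $m$ there is a law of $Z$ such that, almost surely, all η-alignments with $\eta\to0$ satisfy*

$$\liminf_{n\to\infty}\ \inf_F\ \frac1n\sum_i\|A\circ\alpha_i-F\|_\infty^2\ge cm^{-1/2},$$

*where the infimum is over all functions $F$.*

(b) *For multiples $m$ of 100 there are laws of $Z$ such that, for $n=2$, all $o(1)$-alignments satisfy $\|\alpha_1-\alpha_2\|_\infty\ge1/200$ with probability tending to one. For the same laws, the relative warpings are consistent as $n\to\infty$ and then $m\to\infty$.*

*Proof.* Let $\mathbf e_0,\dots,\mathbf e_p$ be orthonormal. Let $\mathbf e_{(j)}$ be the vector among $\mathbf e_1,\dots,\mathbf e_p$ whose index is congruent to $j$ modulo $p$. Put $y=1\oplus(-1)$. In both constructions, (C$_\tau$) follows from Lemma A.1.

**(a)** *A law with two different means.* Let $Y$ be uniform on $\{y,-y,1,-1\}$. For unit $u$, write $a=\|u^+\|$ and $a'=\|u^-\|$. Comparing the two cut points in (2) gives

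$$k(u,y)+k(u,-y)\le\max\{\sqrt2a+2a',\ 2a+\sqrt2a'\}.$$

The first value is attained by $w=(a/\sqrt2)\oplus(-a')\oplus(a/\sqrt2)$. Choose $(a,a')$ proportional to $(1+\sqrt2,3)$. Then both $w$ and $-w$ attain $\kappa_0=\sup_uEk(u,Y)$. The centred variable $k(-w,Y)-k(w,Y)$ is nondegenerate, since it equals $a'-a\neq0$ at $Y=1$.

*The construction.* Let $\chi_j=\sqrt{2/m}\,\sin(\pi(j-m)/m)$ for $m\le j\le2m$, and $\chi_j=0$ otherwise. Then $\sum\chi_j^2=1$ and $\sum(\chi_{j+p}-\chi_j)^2=O(p^2/m^2)$. Take $p=\lfloor c_1m^{3/4}\rfloor$, with $c_1$ small. With i.i.d. copies $Y_j$ of $Y$ and $w_j=(-1)^{\lfloor j/p\rfloor}w$, define

$$Z=\bigoplus_{j=1}^{3m}\big(m^{-1/2}\mathbf e_0\oplus\chi_jY_j\mathbf e_{(j)}\big),\qquad \mu=\bigoplus_{j=1}^{3m}\big(m^{-1/2}\mathbf e_0\oplus\kappa_0\chi_jw_j\mathbf e_{(j)}\big).$$

Put $K_0^2=\|\mu\|^2=3+\kappa_0^2$.

*Choosing between two matchings gains order $m^{-1/2}$.* Matching the blocks in order gives

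$$k(\mu,Z)\ge T_0:=3+\kappa_0\sum\chi_j^2k(w_j,Y_j).$$

Alternatively, match block $j$ of $Z$ to block $j+p$ of $\mu$ for $m<j\le2m$. Match the two remaining ends through their $\mathbf e_0$ coordinates, using Lemma 2.1(iii). This gives

$$k(\mu,Z)\ge T_1:=\sqrt{1+p/m}+1+\sqrt{1-p/m}+\kappa_0\sum\chi_j\chi_{j+p}k(-w_j,Y_j).$$

We have $ET_0=K_0^2$ and $ET_1\ge K_0^2-O(p^2/m^2)$. The centred difference $T_1-T_0$ is a sum of independent terms of size $O(1/m)$, with total variance of order $1/m$. By the central limit theorem, its positive part has mean at least $c_2m^{-1/2}$, where $c_2$ does not depend on $c_1$. Since $KK_0\ge E\max(T_0,T_1)$, a small $c_1$ yields

$$K\ge K_0+c_3m^{-1/2}. \tag{10}$$

*Synchronous warpings cannot make this gain.* Given $F$, let

$$\mathcal T=\{\alpha\in\bar\Gamma:\|A\circ\alpha-F\|_\infty\le p/(11m)\}.$$

If $t<t'$ are the values of two members of $\mathcal T$ at the same point, then (4) and $K^2\le5$ give $K([t,t'])^2<p/m$. On the other hand, two distinct random pieces with the same direction are separated by at least $p$ of the $\mathbf e_0$ pieces. An interval containing these has $K(\cdot)^2\ge p/m$.

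Distinct random pieces therefore remain orthogonal after warping by members of $\mathcal T$. For every rule $z\mapsto\alpha_z\in\mathcal T$, it follows that

$$\|E(Z,\alpha_Z)\|^2\le3+\kappa_0^2\sum\chi_j^2=K_0^2. \tag{11}$$

Let $\theta$ be the fraction of indices with $\alpha_i\notin\mathcal T$. We show that $\theta$ is bounded below, so we may assume $\theta<1$. With $u=\hat\mu/\|\hat\mu\|$, put

$$f(z)=k(u,z),\qquad g(z)=\sup_{\alpha\in\mathcal T}\langle u,(z,\alpha)\rangle .$$

Then $Ef(Z)\le K$, and $Eg(Z)\le K_0$ by (11). Both functions are convex and 1-Lipschitz, so each has variance at most $\tau^2$. As $Z$ takes finitely many values, their empirical moments converge uniformly in $u$ and $F$. By Cauchy–Schwarz,

$$K-o(1)\le\|\hat\mu\|\le\frac1n\sum_ig(Z_i)+\frac1n\sum_{\alpha_i\notin\mathcal T}(f-g)(Z_i)\le(1-\theta)K_0+\theta K+2\tau\sqrt\theta+o(1).$$

Together with (10), this gives $\liminf\theta\ge c_4>0$. Hence the mean squared error is at least $c_4\{p/(11m)\}^2$, which proves (a).

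**(b)** Let $m=100p$ and $y'=\frac12\oplus(-1)\oplus\frac12$. Put $y_j=y$ if $\lceil j/p\rceil$ is odd, and $y_j=y'$ otherwise. With independent fair signs $\varsigma_j$, define

$$Z=m^{-1/2}\bigoplus_{j=1}^m\varsigma_jy_j\mathbf e_{(j)}.$$

Lemma 2.1 and Cauchy–Schwarz give

$$k(y,y)=2,\quad k(y,-y)=1,\quad k(y',y')=\tfrac32,\quad k(y',-y')\le\sqrt2,\quad k(y',\pm y)\ge\tfrac32 .$$

If $\|\alpha_1-\alpha_2\|_\infty<(p-1)/m$, only cells with the same index interact. The inner product of the aligned functions is then at most

$$\tfrac34+\tfrac14\left(\tfrac32+\sqrt2\right)+o_P(1)<1.48 .$$

A shift by $p$ cells achieves at least $0.99\times1.5=1.485$. This proves the first claim.

By (4), $K(I)^2\ge(|I|-2/m)/4$ for every interval $I$. The second claim therefore follows from Theorem 3.1(a). ∎

## 5. Discussion and conclusion

Noise of small concentration scale can change the Karcher mean substantially while leaving the registration asymptotically correct. What the method aligns is the laws of the observations. This gives the right answer in model (1) with equal scalings. It can give a wrong answer when the signal-to-noise ratios differ. For unsmoothed derivatives in the regime of Corollary 4.3, it gives no registration at all.

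Under (C$_\tau$), the warpings could also be estimated by matching cumulative energies, in the spirit of Liu and Müller (2004) and Chakraborty and Panaretos (2021). Our results concern the Fisher–Rao optimisation itself, which fits a fixed share of the noise and still recovers the phase.

Several limits should be noted. We optimise over all warpings, whereas implementations usually restrict their slopes. We do not prove that the usual iteration reaches a local minimiser of the required radius, although Theorem 3.2 needs optimality against only two explicit kinds of change. Convergence is proved for the values of the warpings, not for their derivatives. The exponent of $n$ in Theorem 3.1(b) is not claimed to be optimal. Finally, the examples in Theorem 4.4 have growing dimension. For sign-changing scalar signals with i.i.d. noise, the exact exponent in $m$ and the consistency of pairwise registration remain open.

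## Appendix. Detailed proofs of the supporting lemmas

**Lemma A.1.** *Let $\varepsilon_0,\dots,\varepsilon_m$ be independent, and let $z_0$ be deterministic. Suppose that the restriction of $Z-z_0$ to the $j$th of $m$ cells $I_j$ is a function of $(\varepsilon_{j-1},\varepsilon_j)$ with norm at most $M/\sqrt m$. Then (C$_\tau$) holds with $\tau=CM/\sqrt m$.*

*Proof.* We use the following form of Talagrand's (1995) inequality; see also Ledoux (2001, Chapter 4). Suppose that a function $H$ of independent variables satisfies

$$H(x)\le H(x')+\sum_la_l(x)1\{x_l\ne x_l'\},\qquad \sum_la_l(x)^2\le v,$$

for all $x,x'$. Then $H$ deviates from its median by more than $t$ with probability at most $4e^{-t^2/(4v)}$.

Let $f$ be convex and 1-Lipschitz, and let $g$ be a subgradient at $Z(x)$, so that $\|g\|\le1$. The condition holds for $H=f(Z)$ with

$$a_l=2Mm^{-1/2}(\|g1_{I_l}\|+\|g1_{I_{l+1}}\|),\qquad v=16M^2/m,$$

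where $I_0$ and $I_{m+1}$ are empty. The tail bound implies (C$_\tau$). ∎

**Lemma A.2.** *Suppose that each $Z_i$ satisfies (C$_\tau$) and $E\|Z_i\|^2\le R^2$, where $0<\tau\le R$. Put $\rho=\tau\sqrt{\log(2R/\tau)}$. Then $\sup_uED_i(u,Z_i)\le C\rho$, and the following hold.*

(a) *If the $Z_i$ are i.i.d., then $\limsup_nES\le C\rho$.*

(b) *If the $Z_i$ are scalar and constant on each of $m$ equal cells, then $ES\le C\rho+C(R\tau)^{1/2}(m/n)^{1/4}$.*

*Proof.* Fix $u$ and $i$, and let $N=\lceil R^2/\tau^2\rceil$. Choose grids $(s_l)$ and $(t_l)$, each with $N$ intervals, such that

$$\|u1_{[s_{l-1},s_l]}\|^2=1/N,\qquad E\|Z_i1_{[t_{l-1},t_l]}\|^2\le\tau^2 .$$

Rounding $s$ and $t$ to these grids changes $h_{s,t}(u,z)$ by at most

$$2N^{-1/2}\|z\|+2\max_l\|z1_{[t_{l-1},t_l]}\|.$$

Let $M$ be the largest absolute deviation from the mean among the variables $h_{s_l,t_{l'}}(u,Z_i)$, $\|Z_i\|$ and $\|Z_i1_{[t_{l-1},t_l]}\|$. Then $D_i(u,Z_i)\le5M+2EM+8\tau$.

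These $O(N^2)$ variables are convex 1-Lipschitz functions of $Z_i$. A union bound gives $P(M>C\rho+x)\le e^{-x^2/(2\tau^2)}$. Consequently $ED_i(u,Z_i)\le C\rho$, and

$$Ee^{\lambda D_i(u,Z_i)}\le e^{C\lambda\rho+C\lambda^2\tau^2},\qquad\lambda\ge0. \tag{12}$$

(a) Each $D_i(u,\cdot)$ is 1-Lipschitz. Hence $S$ is at most $C\rho$ plus the Wasserstein-1 distance between the empirical and true laws. The mean of this distance tends to zero, as is seen by approximating $Z$ in mean by a variable with finitely many values.

(b) Let $N$ now be any positive integer. For a unit $u$, define $\pi$ by $\pi(F_u(s))=\|u^+1_{[0,s]}\|^2$. This function is nondecreasing and 1-Lipschitz.

Define $u'$ on the $l$th of $N$ equal cells to be $+1$ if $\lfloor N\pi(l/N)\rfloor>\lfloor N\pi((l-1)/N)\rfloor$, and $-1$ otherwise. The positive energies of $u$ on $[s,s']$ and of $u'$ on $[F_u(s),F_u(s')]$ differ by at most $4/N$. The same holds for the negative energies.

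An $m$-cell function $z$, cut at $t$, has at most $m+1$ pieces. So (2) gives

$$|h_{s,t}(u,z)-h_{F_u(s),t}(u',z)|\le2\sqrt{(m+1)/N}\,\|z\|.$$

There are at most $2^N$ functions $u'$. By (12) and independence,

$$ES\le4R\sqrt{(m+1)/N}+C\rho+C\tau\sqrt{N/n}.$$

Take $N=\lceil(R/\tau)\sqrt{mn}\,\rceil$. ∎

**Lemma A.3.** *For the functions $Z_i$ of Sections 4.1 and 4.2, $ES\to0$ as $\min(m,n)\to\infty$. When they are identically distributed, $\sup_uED(u,Z1_I)\to0$ as $m\to\infty$, for every interval $I$.*

*Proof.* Replacing $Z_i$ by $Z_i'$ changes $D_i(u,Z_i)$ by at most $\|Z_i-Z_i'\|+E\|Z_i-Z_i'\|$, uniformly in $u$. In Section 4.1, these expectations are conditional on the $c_i$.

We may therefore truncate the noise values and the $c_i$ at a large fixed level, and replace $q$ by its cell averages. The expected error is arbitrarily small for all large $m$, uniformly in $n$. After these replacements, Lemma A.1 gives $\tau=O(m^{-1/2})$, and $R$ is bounded. Both claims follow from Lemma A.2. ∎

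**Lemma A.4.** *If $a+\xi$ takes both signs with positive probability, then $\kappa(a)>\phi(a)$.*

*Proof.* Let $X_j$ be i.i.d. copies of $X=a+\xi$. Changing all signs if necessary, assume that $\phi(a)^2=E(X^+)^2$. Put $\nu=EX^->0$. For a block length $\ell$ and $\epsilon>0$, set

$$W=\sum_{j\le\ell}(X_j^+)^2,\qquad N=\lfloor W/\epsilon\rfloor+1,\qquad w=\nu/EN .$$

Consider a template made of $N$ copies of $(-w)\oplus\sqrt\epsilon$. By Lemma 2.1, its elastic product with $X_1\oplus\dots\oplus X_\ell$ is at least

$$wX_1^-+\sqrt{N\epsilon W}.$$

Indeed, if $X_1<0$, match it to the first negative piece. Then match the remaining positive parts to each other.

Now take $m=L\ell$ and $z=X_1\oplus\dots\oplus X_m$. Let $\mu$ consist of $\lceil(1+\delta)L\,EN\rceil$ copies of $(-w)\oplus\sqrt\epsilon$. With probability tending to one as $L\to\infty$, there are enough copies to treat all $L$ blocks in this way.

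We have $mK_m(a)^2\ge2Ek(\mu,z)-\|\mu\|^2$. Letting $L\to\infty$ and then $\delta\to0$, we obtain

$$\ell\kappa(a)^2\ge2w\nu+2E\sqrt{N\epsilon W}-(w^2+\epsilon)EN=\ell\phi(a)^2+\frac{\nu^2}{EN}-E\big(\sqrt{N\epsilon}-\sqrt W\big)^2 .$$

Since $W<N\epsilon\le W+\epsilon$, dominated convergence gives

$$\liminf_{\epsilon\to0}\frac1\epsilon\left\{\frac{\nu^2}{EN}-E\big(\sqrt{N\epsilon}-\sqrt W\big)^2\right\}\ge\frac{\nu^2}{\ell\phi(a)^2}-P(X\le0)^\ell .$$

The right side is positive for large $\ell$. ∎

## References

Alexander, K.S. (1994), 'The Rate of Convergence of the Mean Length of the Longest Common Subsequence', *Annals of Applied Probability*, 4, 1074–1082.

Bigot, J., and Charlier, B. (2011), 'On the Consistency of Fréchet Means in Deformable Models for Curve and Image Analysis', *Electronic Journal of Statistics*, 5, 1054–1089.

Chakraborty, A., and Panaretos, V.M. (2021), 'Functional Registration and Local Variations: Identifiability, Rank, and Tuning', *Bernoulli*, 27, 1103–1130.

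Cleveland, J., Wu, W., and Srivastava, A. (2016), 'Norm-Preserving Constraint in the Fisher–Rao Registration and Its Application in Signal Estimation', *Journal of Nonparametric Statistics*, 28, 338–359.

Devilliers, L., Allassonnière, S., Trouvé, A., and Pennec, X. (2017a), 'Template Estimation in Computational Anatomy: Fréchet Means in Top and Quotient Spaces Are Not Consistent', *SIAM Journal on Imaging Sciences*, 10, 1139–1169.

Devilliers, L., Allassonnière, S., Trouvé, A., and Pennec, X. (2017b), 'Inconsistency of Template Estimation by Minimizing of the Variance/Pre-Variance in the Quotient Space', *Entropy*, 19, 288.

Houdré, C., and Matzinger, H. (2016), 'Closeness to the Diagonal for Longest Common Subsequences in Random Words', *Electronic Communications in Probability*, 21; arXiv:0911.2031.

Kurtek, S., Srivastava, A., and Wu, W. (2011), 'Signal Estimation Under Random Time-Warpings and Nonlinear Signal Alignment', *Advances in Neural Information Processing Systems*, 24.

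Lahiri, S., Robinson, D., and Klassen, E. (2015), 'Precise Matching of PL Curves in $\mathbb R^N$ in the Square Root Velocity Framework', *Geometry, Imaging and Computing*, 2, 133–186.

Ledoux, M. (2001), *The Concentration of Measure Phenomenon*, Providence, RI: American Mathematical Society.

Liu, X., and Müller, H.-G. (2004), 'Functional Convex Averaging and Synchronization for Time-Warped Random Curves', *Journal of the American Statistical Association*, 99, 687–699.

Miolane, N., Holmes, S., and Pennec, X. (2017), 'Template Shape Estimation: Correcting an Asymptotic Bias', *SIAM Journal on Imaging Sciences*, 10, 808–844.

Srivastava, A., Wu, W., Kurtek, S., Klassen, E., and Marron, J.S. (2011), 'Registration of Functional Data Using Fisher–Rao Metric', arXiv:1103.3817.

Talagrand, M. (1995), 'Concentration of Measure and Isoperimetric Inequalities in Product Spaces', *Publications Mathématiques de l'IHÉS*, 81, 73–205.

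Wu, W. (2026), 'Sobolev-Regularized Objective Functions for Robust Pairwise Alignment of Functional Data', arXiv:2604.11990.
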